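\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\Cl}{\mathfrak M}
\newcommand{\ch}{\mathsf c}
\newcommand{\db}{d^{\mathrm b}}
\newcommand{\dmin}{d^\star_{\min}}
\newcommand{\Cc}{C^\star_{\mathrm{clipped}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tp}{\widetilde p}
\newcommand{\hpi}{\widehat\pi}

\title{Instance-Wise Limits of Offline Discounted Reinforcement Learning\\ under Recursive Entropic Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

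\begin{document}
\maketitle

\begin{abstract}
Bahrami, Mortensen and Talebi recently bounded the sample complexity of offline reinforcement learning in discounted MDPs under the recursive entropic risk measure with parameter $\beta\ne0$. Their guarantee depends on the Markov chain of the optimal policy and on how well the data cover it. We determine how small any guarantee of this form can be. We prove a lower bound for each chain, coverage profile and sample size, computed by killing the chain at a rate that the data cannot detect. For risk-averse agents ($\beta>0$), a single algorithm matches all these bounds up to a factor $O(\log(SA))$, which does not depend on $\beta$, the discount factor $\gamma$ or the sample size. For risk-seeking agents ($\beta<0$), it matches them up to a further factor $1+|\beta|/(1-\gamma)$. An eight-state example shows that no algorithm avoids this factor, even with exponentially more data.
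\end{abstract}

\section{Introduction}

An agent in a high-stakes application often cares about more than its expected return, and it often has to learn from logged data. Offline reinforcement learning (RL) under the recursive entropic risk measure (ERM) models both requirements. A parameter $\beta\neq0$ describes the attitude to risk: the agent is risk-averse if $\beta>0$ and risk-seeking if $\beta<0$.

For a discounted MDP with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, Bahrami, Mortensen and Talebi \cite{BMT} show that
\begin{equation}\label{eq:BMT}
\widetilde O\bigg(\frac{S\Cc H^2}{\dmin\,\beta^2\varepsilon^2}\big(e^{\beta H}+e^{-\beta H}-2\big)+\frac{S\Cc H}{\dmin\,|\beta|\varepsilon}\big(e^{|\beta|H}-1\big)\bigg)
\end{equation}
samples suffice to learn an $\varepsilon$-optimal policy. Here $\Cc$ is the clipped single-policy concentrability coefficient and $\dmin$ is the smallest occupancy of a state under the optimal policy. They also construct a family of MDPs on which the first term, divided by $H/\dmin$, is necessary.

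Like most results in offline RL, \eqref{eq:BMT} is a \emph{single-policy guarantee}. It depends on the instance only through the Markov reward chain of an optimal policy and the amount of data on the actions of that policy. One hard family says little about how far such a guarantee can be improved on other chains. We therefore ask two questions. What is the smallest guarantee that can hold for a given chain and a given coverage? Can one algorithm attain it on all chains at once?

The difficulty is that the ERM Bellman equation is nonlinear. Linearizing it around a slightly wrong value function changes the weight of each transition, and these changes compound over the horizon. Crude bounds on this effect lose factors exponential in $|\beta|H$, which is the scale we want to resolve.

\subsection{Main Contributions and Paper Organization}

Let $\Risk$ be the smallest error that can be guaranteed over all instances with a given optimal chain and coverage, by a learner that is told the chain. We define an explicit quantity $\Lambda$ through a fixed-point equation and prove the following.

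\begin{itemize}
\item \textbf{A lower bound for each chain.} We have $\Risk\ge\Lambda/6000$ for all $\beta$, $\gamma$ and sample sizes, already with two actions (Theorem~\ref{thm:LB}). We assume that the state space contains a zero-reward absorbing state, possibly unreachable, and that at most half of the data is promised to lie on optimal actions.
\item \textbf{Under risk aversion, one algorithm attains all these bounds.} For $\beta>0$, a pessimistic algorithm that knows neither the chain nor the coverage has error $O(\Lambda\log(SA))$. With $O(\log(SA))$ times more data, its error is within a numerical constant of $\Risk$ (Theorem~\ref{thm:UB}, Corollary~\ref{cor:main}).
\item \textbf{Under risk seeking, adaptation costs a factor $\Theta(1+|\beta|H)$.} For $\beta<0$, the same algorithm loses this additional factor. Every algorithm loses it on some instance, even with $e^{|\beta|H/16}$ times more data (Theorem~\ref{thm:seek}).
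\end{itemize}

The bounds of \cite{BMT} are symmetric in the sign of $\beta$, but the instance-wise picture is not. Under risk aversion, the sample size must be exponential in $\beta V^\star$ on \emph{every} chain, including deterministic ones. Under risk seeking, deterministic chains have no exponential cost. Evaluating $\Lambda$ also improves the leading term of \eqref{eq:BMT} by a factor $SH$ for $\beta>0$ as $\varepsilon\to0$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} defines $\Risk$ and $\Lambda$. Section~\ref{sec:alg} gives the algorithm and its guarantee, and Section~\ref{sec:LB} gives the lower bounds and their consequences. Section~\ref{sec:analysis} analyzes the algorithm and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendix.

\section{Related Work}\label{sec:related}

\subsection{Risk-neutral Offline RL}
Pessimism attains the minimax rate under single-policy concentrability \cite{Rash,Li}. The closest instance-dependent result is that of Yin and Wang \cite{YW} for finite horizons. Their upper bound has a variance-weighted leading term and a remainder that depends on the smallest behavior occupancy $\bar d_m$. Their two-point lower bound holds for large samples and is smaller than the leading term by a factor $\sqrt{H/\bar d_m}$. Zurek, Zamir and Chen \cite{ZZC} obtain average-reward guarantees that depend only on the target policy; the truncation in our Lemma~\ref{lem:conc} resembles their quantile clipping. For bandits, Xiao et al.\ \cite{Xiao} rule out optimality against competitors tuned to the whole instance, and they and Li, Ma and Srebro \cite{LMS} justify pessimism through refined minimax criteria. Our criterion is in that spirit.

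Our algorithm uses known ingredients: robust dynamic programming \cite{Iyengar}, empirical-likelihood confidence sets with their dual description \cite{HT}, and a halting state for what the data do not support \cite{Morel}. The analysis uses a leave-one-out argument in the manner of \cite{AKY}. Van Parys et al.\ \cite{VP} prove a large-deviation optimality property of these confidence sets in static problems.

\subsection{Risk-sensitive RL}
Worst-case bounds for discounted recursive ERM with a generative model are given in \cite{MT,BMTgen}. Finite-horizon policy identification under ERM is studied in \cite{EV}. These works do not address partial coverage.

\subsection{Risk-sensitive Offline RL}
Besides \cite{BMT}, the discounted risk-averse problem is studied in \cite{ZHL} under all-policy coverage. Finite-horizon results are available for linear MDPs \cite{Zhang} and for optimized certainty equivalents \cite{Wang}. The lower bounds of \cite{BMT,Wang} concern particular hard families. We know of no earlier lower bound in this literature that applies to an arbitrary chain.

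\section{Background}\label{sec:background}

\paragraph{Notations.} For vectors $q,f$ on the state space $\cS$, let $q[f]=\sum_xq(x)f(x)$. Products, inequalities and functions of vectors are taken pointwise. We write $t_+=\max\{t,0\}$ and $1/0=\infty$. A sub-probability is a vector $q\ge0$ with $q[1]\le1$.

\subsection{Entropic Risk Measure}
The utility $u(t)=(1-e^{-\beta t})/\beta$ is increasing and satisfies $u(0)=0$. For a sub-probability $q$ and $v\in[0,H]^S$, let
\[
\rho_q(v)=u^{-1}\big(q[u(v)]\big).
\]
If $q[1]=1$, this is the ERM $-\beta^{-1}\log q[e^{-\beta v}]$. Otherwise it is the ERM obtained by giving value $0$ to the missing mass. In both cases $\rho_q$ is monotone and $1$-Lipschitz in the max-norm.

\subsection{Discounted Markov Decision Processes with Entropic Risk}
An MDP $M$ has transition rows $P_{s,a}$, known rewards $R(s,a)\in[0,1]$ and $A\ge2$ actions. The value of a deterministic stationary policy solves
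\[
V^\pi(s)=R(s,\pi(s))+\gamma\rho_{P_{s,\pi(s)}}(V^\pi).
\]
The optimal value $V^\star$ solves the same equation with a maximum over actions. We fix an initial distribution $\nu$ and write $f(\nu)=\nu[f]$. The \emph{error} of $\pi$ is $V^\star(\nu)-V^\pi(\nu)$.

Our lower bounds also allow randomized stationary policies. For these, $V^\pi(s)$ is $\gamma$ times the ERM of $R(s,a)/\gamma+V^\pi(s')$, where $a\sim\pi(\cdot|s)$ and $s'\sim P_{s,a}$. When rewards do not depend on the action, this mixes the transition rows, as in the proof of \cite[Theorem~2]{BMT}. All learners that we construct return deterministic policies.

We often use the \emph{comparison principle}: if $\cT$ is a monotone contraction with fixed point $v^*$, then $v\le\cT v$ implies $\cT v\le v^*$, and $v\ge\cT v$ implies $\cT v\ge v^*$.

\subsection{Offline RL under Recursive ERM}
As in \cite{BMT}, a learner receives $N$ independent triples $(s,a,s')$ with $(s,a)\sim\db$ and $s'\sim P_{s,a}$, and returns a stationary policy. As in their lower bound, $\db$ may be any distribution on state-action pairs.

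A \emph{chain} $\ch=(p,r)$ consists of transition rows $p_s$ and rewards $r(s)\in[0,1]$. Its value $V$ solves $V(s)=r(s)+\gamma\rho_{p_s}(V)$. We assume that it has an absorbing state $\bot$ with reward $0$. Such a state can always be appended, and it need not be reachable.

For $n:\cS\to[0,\infty)$, let $\Cl_N(\ch,n)$ be the set of pairs $(M,\db)$ for which some optimal deterministic policy $\pi^\star$ satisfies
\[
P_{s,\pi^\star(s)}=p_s,\qquad R(s,\pi^\star(s))=r(s),\qquad N\db(s,\pi^\star(s))\ge n(s)\qquad\text{for all }s.
\]
The \emph{best single-policy guarantee} is
\[
\Risk_N(\ch,n)=\inf\Big\{\varepsilon\ge0:\ \text{some learner has }\ \mathbb P(\text{error}>\varepsilon)\le\tfrac18\ \text{ on all of }\Cl_N(\ch,n)\Big\}.
\]
The learner in this definition may depend on $\ch$, $n$ and $\nu$. These determine $\dmin$ and bound $\Cc$, so \eqref{eq:BMT} is an upper bound on the sample size at which $\Risk_N\le\varepsilon$.

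\paragraph{The killed chain.} Let $X=u(V)\ge0$ and $\cS_+=\{s:p_s[X]>0\}$. For a distribution $p$ and $\eta\in(0,\infty]$, let
\[
\cH(p,\eta)=\big\{h\in[-1,1]^S:\ 0\le p[h]\le\eta,\ \ p[h^2]\le\eta\big\}.
\]
If $h\in\cH(p,1/n)$, then $(1-h)p$ is a sub-probability that is hard to tell from $p$ with $n$ samples. The \emph{hazard} at $s\in\cS_+$ is the largest fraction of expected utility that such a change can remove:
\begin{equation}\label{eq:k}
k(s)=\max\big\{p_s[hX]/p_s[X]:\ h\in\cH(p_s,1/n(s))\big\}\in[0,1].
\end{equation}
We set $k=0$ outside $\cS_+$. A constant $h$ and the Cauchy--Schwarz inequality give, on $\cS_+$,
\begin{equation}\label{eq:kbounds}
\frac1{\max\{1,n(s)\}}\le k(s)\le\frac1{n(s)}+\frac1{p_s[X]}\sqrt{\frac{\Var_{p_s}(X)}{n(s)}}.
\end{equation}

For $\beta>0$, let $W$ be the value of the chain killed with probability $k(s)$ at each visit to $s$, and let $\Lambda_n$ be the value lost:
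\begin{equation}\label{eq:Lpos}
W(s)=r(s)+\gamma\rho_{(1-k(s))p_s}(W),\qquad\Lambda_n=V-W.
\end{equation}
Introduce $\bar u(t)=(e^{\beta t}-1)/\beta$, the tilted rows $p^\beta_s(x)=p_s(x)e^{-\beta V(x)}/p_s[e^{-\beta V}]$, and
\[
\tau(s)=\bar u\big(\rho_{p_s}(V)\big)=p_s[X]/p_s[e^{-\beta V}].
\]
Then \eqref{eq:Lpos} can be rewritten as
\begin{equation}\label{eq:Ltilt}
\bar u\big(\Lambda_n(s)/\gamma\big)=k(s)\tau(s)+(1-k(s))\,p_s^\beta[\bar u(\Lambda_n)].
\end{equation}
For $\beta<0$, we define $\Lambda_n$ by the linear version of this equation:
\begin{equation}\label{eq:Lneg}
\Lambda_n(s)/\gamma=k(s)\tau(s)+(1-k(s))\,p_s^\beta[\Lambda_n].
\end{equation}

\section{The ERM-VI-KL Algorithm}\label{sec:alg}

The algorithm of \cite{BMT} subtracts a penalty that depends only on the counts. We minimize over a confidence set instead, so that the penalty adapts to the value function.

Let $N(s,a)$ be the number of samples of $(s,a)$, let $\widehat P_{s,a}$ be their empirical row, and let $\ell=\log(7SA/\delta)$. Put $\cQ_{s,a}=\{0\}$ if $N(s,a)=0$, and otherwise
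\[
\cQ_{s,a}=\bigg\{q\ge0:\ q[1]\le1,\ \ \sum_x\widehat P_{s,a}(x)\log\frac{\widehat P_{s,a}(x)}{q(x)}\le\frac{15\ell}{N(s,a)}\bigg\}.
\]
The operator
\[
(\widehat\cT v)(s)=\max_a\Big\{R(s,a)+\gamma\min_{q\in\cQ_{s,a}}\rho_q(v)\Big\}
\]
is a monotone $\gamma$-contraction on $[0,H]^S$. Its inner problem minimizes the linear function $q[u(v)]$ over a convex set. ERM-VI-KL returns a policy $\hpi$ that is greedy for the fixed point $\widehat V$ of $\widehat\cT$.

\subsection{Performance Guarantee}
Let
\[
\Gamma_\beta=15\quad\text{if }\beta>0,\qquad\qquad\Gamma_\beta=120\,(1+|\beta|H)\quad\text{if }\beta<0.
\]

\begin{theorem}[Upper Bound]\label{thm:UB}
Let $\delta\in(0,1)$, let $\ch$ be the chain of an optimal policy $\pi^\star$, and let $n$ satisfy $N\db(s,\pi^\star(s))\ge864\,\ell\,n(s)$ for all $s$. With probability at least $1-\delta$, the output of ERM-VI-KL satisfies
\[
V^\star(s)-V^{\hpi}(s)\le\Gamma_\beta\,\Lambda_n(s)\qquad\text{for all }s.
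\]
\end{theorem}

The bound has no remainder term and needs no minimum sample size or minimum occupancy.

\section{Lower Bounds}\label{sec:LB}

\begin{theorem}[Lower Bound for Each Chain]\label{thm:LB}
Let $\beta\ne0$ and $\gamma\in(0,1)$. Let $\ch$ be any chain, $\nu$ any initial distribution, and suppose $\sum_sn(s)\le N/2$. For every learner there is $(M,\db)\in\Cl_N(\ch,n)$ such that
\[
\mathbb P\Big(V^\star(\nu)-V^{\hpi}(\nu)\ge\frac{\Lambda_n(\nu)}{6000}\Big)\ge\frac15.
\]
\end{theorem}

The condition on $n$ excludes near-expert data, where the frequencies of the actions can reveal $\pi^\star$. If $n=Nd^\star/C$ for the optimal occupancy distribution $d^\star$, it reads $C\ge2$.

\begin{corollary}\label{cor:main}
Suppose $\sum_sn(s)\le N/2$ and take $\delta=1/8$, so that $\ell=\log(56SA)$.
\begin{enumerate}
\item[(i)] $\Lambda_n(\nu)/6000\le\Risk_N(\ch,n)\le864\,\ell\,\Gamma_\beta\,\Lambda_n(\nu)$, and ERM-VI-KL attains the upper bound.
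\item[(ii)] If $\beta>0$ and $\nu$ is the point mass at $s$, then
\[
-\beta^{-1}\log6000\le\Risk_N(\ch,n)-\Lambda_n(s)\le\beta^{-1}\log(12960\,\ell).
\]
\item[(iii)] Given $\lceil864\ell\rceil N$ samples from any member of $\Cl_N(\ch,n)$, ERM-VI-KL has error at most $6000\,\Gamma_\beta\,\Risk_N(\ch,n)$ with probability at least $7/8$.
\end{enumerate}
\end{corollary}

For $\beta>0$, part (iii) says that ERM-VI-KL inherits every valid single-policy guarantee, up to a constant in the error and a logarithm in the sample size. Part (ii) identifies the best guarantee up to a factor $1+o(1)$ whenever $\beta\Lambda_n(s)\gg\log\ell$.

For $\beta<0$, the factor in (iii) grows linearly in $|\beta|H$. The next theorem shows that this is so for every algorithm.

\begin{theorem}[The Price of Adaptation under Risk Seeking]\label{thm:seek}
There is a numerical constant $c_0$ with the following property. Let $\beta<0$, $\gamma\ge1/2$ and $|\beta|H\ge c_0$. Then there exist $\nu$, $N$, $n$ with $\sum_sn(s)\le N/2$, and two instances $(M_j,\db)\in\Cl_N(\ch_j,n)$, $j=1,2$, with $S=8$ and $A=2$, such that every learner given at most $e^{|\beta|H/16}N$ samples satisfies, for some $j$,
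\[
\mathbb P_{M_j}\Big(V^\star(\nu)-V^{\hpi}(\nu)\ge\frac{|\beta|H}{512}\,\Risk_N(\ch_j,n)\Big)\ge\frac14.
\]
Both guarantees $\Risk_N(\ch_j,n)$ are positive.
\end{theorem}

In the example, trying actions that look worthless keeps the error small on one chain, because a risk seeker needs only one of these bets to succeed. On the other chain, the same bets cost far more than the best guarantee. The data do not show which chain is present.

To compare with \eqref{eq:BMT}, we evaluate $\Lambda$ for large samples. Let $d^\beta$ be the discounted occupancy distribution of the tilted rows $p^\beta$ started from $\nu$, and let $\chi_s^2=\Var_{p_s}(e^{-\beta V})/p_s[e^{-\beta V}]^2$.

\begin{proposition}\label{prop:asym}
Fix $\beta$, $\gamma$, a chain and a vector $\mu>0$. Then
\[
\lim_{N\to\infty}\sqrt N\,\Lambda_{N\mu}(\nu)=\frac{\gamma H}{|\beta|}\sum_s\frac{d^\beta(s)\chi_s}{\sqrt{\mu(s)}}\le\sqrt{\frac{H\,(e^{\beta H}+e^{-\beta H}-2)}{\beta^2\min_s\mu(s)}}.
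\]
If $\chi\equiv0$, as for deterministic chains, then $\lim_{N\to\infty}N\Lambda_{N\mu}(\nu)=\gamma H\sum_sd^\star(s)\tau(s)/\mu(s)$.
\end{proposition}

\begin{remark}[The first term of \eqref{eq:BMT}]
By definition, $\db(s,\pi^\star(s))\ge\min\{d^\star(s),1/S\}/\Cc\ge\dmin/\Cc$. Hence for $\beta>0$, on each instance with $\dmin>0$ and $\Cc<\infty$, ERM-VI-KL needs
\[
O\bigg(\frac{\Cc H\ell}{\dmin\,\beta^2\varepsilon^2}\big(e^{\beta H}+e^{-\beta H}-2\big)\bigg)
\]
samples as $\varepsilon\to0$. This saves a factor $SH$. When $\dmin$ is of order $1/S$, it has the order of the lower bound in \cite{BMT}, up to $\ell$.
\end{remark}

\begin{remark}[The second term of \eqref{eq:BMT}]
Let every state other than $\bot$ be absorbing with reward $1$, let $\nu$ be uniform, and let $\mu\equiv1/(SC)$ with $C\ge2$. Then
\[
N\Lambda_{N\mu}(\nu)\to\gamma(S-1)CH\,\frac{e^{\beta H}-1}{\beta}.
\]
This is the second term of \eqref{eq:BMT} without $1/\dmin$, and with $\beta$ in place of $|\beta|$. For $\beta>0$ its exponential factor is therefore necessary even when the optimal policy faces no risk. For $\beta<0$ we have $\tau\le\min\{H,1/|\beta|\}$, and no deterministic chain has such a factor.
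\end{remark}

\begin{remark}[Under risk aversion, every chain is hard]
Let $\beta>0$, let $\nu$ be the point mass at $s$, and suppose $V(s)>1$. By \eqref{eq:kbounds} and \eqref{eq:Lpos}, $W(s)\le1+\beta^{-1}\log\max\{1,n(s)\}$. By Corollary~\ref{cor:main}(ii), a guarantee of $\varepsilon$ thus requires $\max\{1,n(s)\}\ge e^{\beta(V(s)-1-\varepsilon)}/6000$, whatever the chain is.
\end{remark}

\section{Analysis: Proof of Theorem \ref{thm:UB}}\label{sec:analysis}

\subsection{Preliminaries}
We measure losses as fractions of the utility $X$. On this scale the risk-averse Bellman map turns out to be a probability generating function, and this is what keeps the constants free of $\beta$ and $\gamma$.

For $s\in\cS_+$, define
\[
\tp_s(x)=\frac{p_s(x)X(x)}{p_s[X]},\qquad F^\circ_s(y)=\frac{u\big(r(s)+\gamma u^{-1}(y\,p_s[X])\big)}{X(s)}.
\]
The function $F_s^\circ$ is increasing and $F_s^\circ(1)=1$. If $u(v)=Xw$ with $w\in[0,1]^S$, and $q=(1-h)p_s$ is a sub-probability, then
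\begin{equation}\label{eq:rel}
u\big(r(s)+\gamma\rho_q(v)\big)=X(s)\,F^\circ_s\big(\tp_s[(1-h)w]\big).
\end{equation}
Let $F_s=F_s^\circ$ if $\beta>0$, and let $F_s$ be the tangent of $F_s^\circ$ at $y=1$ if $\beta<0$. Outside $\cS_+$, put $F_s\equiv1$ and $\tp_s=p_s$. Let $G_s(\zeta)=1-F_s(1-\zeta)$.

Losing a fraction $z$ of $X(s)$ lowers the value at $s$ by $\beta^{-1}\log(1+(e^{\beta V(s)}-1)z)$. For $\beta>0$, call this $D_s(z)$. For $\beta<0$ the expression is convex in $z$, and we let $D_s(z)=X(s)e^{\beta V(s)}z$ be its tangent at $0$, which is a lower bound on it. In both cases $D_s$ is concave and nondecreasing on $[0,\infty)$ and vanishes at $0$. Any function $g$ with these three properties on an interval starting at $0$ satisfies
\begin{equation}\label{eq:concave}
\textstyle g(\zeta)\le\sum_ig(\zeta_i)\ \text{ if }\zeta\le\sum_i\zeta_i,\qquad g(\zeta)\le Lg(\zeta')\ \text{ if }\zeta\le L\zeta'\text{ and }L\ge1.
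\end{equation}

For $B\subseteq\cS$, let $k_B=k\mathbf 1_B$ and define, for $z\in[0,1]^S$,
\[
(\mathcal G_Bz)(s)=G_s\big(k_B(s)+(1-k_B(s))\,\tp_s[z]\big).
\]

\begin{lemma}[Relative Losses]\label{lem:rel}
\leavevmode
\begin{enumerate}
\item[(a)] Each $F_s$ is the generating function of a distribution on $\{0,1,2,\dots\}$, and $F_s^\circ\le F_s$ for $s\in\cS_+$. For $\beta<0$ and $s\in\cS_+$, the slope of $F_s$ is $\alpha_s=\gamma\tau(s)e^{-\beta V(s)}/X(s)$.
\item[(b)] $\mathcal G_B$ has a fixed point $z^B\in[0,1]^S$ that lies below every $z\in[0,1]^S$ with $z\ge\mathcal G_Bz$. Writing $z_n=z^{\cS}$, we have $\Lambda_n(s)=D_s(z_n(s))$.
\item[(c)] If $B_1,\dots,B_m$ partition $\cS$, then $z_n\le\sum_iz^{B_i}$. If $L\ge1$, then $z_{n/L}\le Lz_n$.
\item[(d)] If $s\in\cS_+$ and $h\in\cH(p_s,1/n(s))$, then $-2k(s)\le\tp_s[h]\le k(s)$ and $\tp_s[h^2]\le k(s)$.
\end{enumerate}
\end{lemma}

The next lemma is the main step in both the upper and the lower bound. It lets us compare reweighted rows with killed rows at the cost of a constant that does not compound over time. For $K\ge2$, let
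\[
\Psi_K(z)=(1-Kz)_+(1-Kz/2)_+,\qquad\text{so that}\qquad1-\Psi_K(z)\le\tfrac32Kz.
\]

\begin{lemma}[Comparison]\label{lem:comp}
Let $L\ge1$ and $\Psi=\Psi_{10L}$.
\begin{enumerate}
\item[(a)] $\Psi(G_s(\zeta))\le F_s(\Psi(\zeta))$ for all $s$ and all $\zeta\in[0,1]$.
\item[(b)] Let $p$ be a distribution, $z\in[0,1]^S$ and $w=\Psi(z)$. Let $h\in[-1,1]^S$ satisfy $p[h^2]\le p[h]=:\kappa$, and put $\zeta=\kappa+p[(1-h)z]\in[\kappa,1]$. If $\Psi(\zeta)>0$, then
\[
\Psi(\zeta)\le p[w]-L\kappa-\sqrt{L\kappa\Var_p(w)}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
Condition on the sampled state-action pairs, fix $(s,a)$ and write $p=P_{s,a}$. Let $Y\ge0$ be independent of the next states sampled at $(s,a)$. Each of the following holds with probability at least $1-3e^{-\ell}$:
\begin{enumerate}
\item[(a)] $\min_{q\in\cQ_{s,a}}q[Y]\le p[Y]$;
\item[(b)] $\min_{q\in\cQ_{s,a}}q[Y]\ge p[(1-h)Y]$ for some $h\in\cH\big(p,432\ell/N(s,a)\big)$.
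\end{enumerate}
\end{lemma}

\begin{lemma}[Pessimism]\label{lem:pess}
With probability at least $1-3SAe^{-\ell}$, we have $V^{\hpi}\ge\widehat V$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:UB}}

\begin{proof}
We construct a nonrandom $v$ with $0\le v\le V$ and $V-v\le\Gamma_\beta\Lambda_n$ such that
\begin{equation}\label{eq:sub}
v(s)\le r(s)+\gamma\rho_{(1-h)p_s}(v)\qquad\text{for all $s$ and all }h\in\cH(p_s,1/n(s)).
\end{equation}
We first check that this suffices. If $n(s)\le1$, then $h\equiv1$ is allowed in \eqref{eq:sub}, so $v(s)\le r(s)\le(\widehat\cT v)(s)$. If $n(s)>1$, Chernoff's bound gives $N(s,\pi^\star(s))\ge432\ell n(s)$ with probability at least $1-e^{-\ell}$. Lemma~\ref{lem:conc}(b) with $Y=u(v)$ then gives $v(s)\le(\widehat\cT v)(s)$. By the comparison principle and Lemma~\ref{lem:pess}, $v\le\widehat V\le V^{\hpi}$ except with probability $(4S+3SA)e^{-\ell}\le\delta$.

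Outside $\cS_+$ we have $V(s)=r(s)$, so \eqref{eq:sub} follows from $v\le V$. Fix $s\in\cS_+$ and $h\in\cH(p_s,1/n(s))$. Abbreviate $k=k(s)$, $\tau=\tau(s)$, $\tp=\tp_s$ and $q=(1-h)p_s$. Let $\zeta=k+(1-k)\tp[z_n]$, so that $z_n(s)=G_s(\zeta)$.

\paragraph{Case 1: $\beta>0$.} Let $\Psi=\Psi_{10}$, $w=\Psi(z_n)$ and $v=u^{-1}(Xw)$. At every state $x$,
\begin{equation}\label{eq:UBz}
V(x)-v(x)\le D_x(15z_n(x))\le15\Lambda_n(x).
\end{equation}
By Lemma~\ref{lem:rel}(d),
\[
\tp[(1-h)w]=(1-\tp[h])\,\tp[w]-\Cov_{\tp}(h,w)\ge\tp[w]-k-\sqrt{k\Var_{\tp}(w)}.
\]
The left side is also nonnegative. Lemma~\ref{lem:comp}(b), applied with $L=1$ and the constant function $k$ in the role of $h$, therefore shows that it is at least $\Psi(\zeta)$. By Lemma~\ref{lem:comp}(a),
\[
F_s^\circ\big(\tp[(1-h)w]\big)\ge F_s(\Psi(\zeta))\ge\Psi(G_s(\zeta))=w(s).
\]
In view of \eqref{eq:rel}, this is \eqref{eq:sub}.

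\paragraph{Case 2: $\beta<0$.} Write $b=|\beta|$, $\omega=1+bH$ and $Z=e^{bV}=1+bX$. Let
\[
\Psi=\Psi_{80},\qquad w=\Psi(z_n),\qquad E=\omega X(1-w)/Z,\qquad v=(V-E)_+.
\]
Then $V-v\le E\le120\,\omega\Lambda_n$. Lemma~\ref{lem:comp}(a) gives $1-w(s)\ge\alpha_s(1-\Psi(\zeta))$, that is, $E(s)\ge\gamma\omega\tau(1-\Psi(\zeta))$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\rho_{p_s}(V)-\rho_q(v)\le\omega\tau\,(1-\Psi(\zeta)).
\end{equation}
We have $t\le(1+bt)(1-e^{-bt})/b$ for $t\ge0$, so $\rho_{p_s}(V)\le\omega\tau$. This proves \eqref{eq:goal} when $\Psi(\zeta)=0$.

Otherwise $k\le\zeta<1/80$. Complete $q$ to a distribution $\bar q$ by placing the missing mass on $\bot$, where $v=E=0$ and $Z=1$. By Jensen's inequality,
\[
\rho_q(v)\ge\frac1b\log\bar q[Ze^{-bE}]\ge\frac1b\log\bar q[Z]-\frac{\bar q[ZE]}{\bar q[Z]}.
\]
Since $b\tau\le1$, we have $\bar q[Z]/p_s[Z]=1-b\tau\,\tp[h]\ge1-b\tau k\ge1-k$. Also $\bar q[ZE]/p_s[Z]=\omega\tau J$, where $J=\tp[(1-h)(1-w)]\in[0,2]$. By Lemma~\ref{lem:rel}(d), $J\le1-\tp[w]+2k+\sqrt{k\Var_{\tp}(w)}$. Consequently,
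\[
\rho_{p_s}(V)-\rho_q(v)\le2\tau k+\omega\tau(J+4k)\le\omega\tau\Big(1-\tp[w]+8k+\sqrt{k\Var_{\tp}(w)}\Big).
\]
Lemma~\ref{lem:comp}(b), with $L=8$ and the constant function $k$, now gives \eqref{eq:goal}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Under risk aversion, the killed chain determines the best single-policy guarantee up to a logarithmic factor, and one algorithm attains it on all chains. Under risk seeking, the best ratio that one algorithm can achieve against these guarantees, given logarithmically more data, is of order $1+|\beta|H$. For $\beta<0$ we have located $\Risk_N$ itself only up to a factor $O((1+|\beta|H)\log(SA))$. A sharper formula would have to account for the guessing used in the proof of Theorem~\ref{thm:seek}. Our lower bounds also leave open the case of near-expert data and that of history-dependent policies.

\appendix

\section{Proofs of the Upper Bound}

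\subsection{Proof of Lemma \ref{lem:rel}}
\begin{proof}
(a) Let $s\in\cS_+$ and $m=p_s[X]$. Then
\[
F_s^\circ(y)=\frac{1-e^{-\beta r(s)}(1-\beta my)^\gamma}{\beta X(s)}.
\]
If $\beta>0$, then $\beta m<1$, and $1-(1-t)^\gamma$ has nonnegative Taylor coefficients (it generates the Sibuya distribution). So $F^\circ_s$ has nonnegative coefficients, and they sum to $F_s^\circ(1)=1$. If $\beta<0$, then $F_s^\circ$ is concave and increasing with $F_s^\circ(0)\ge0$. Its tangent at $1$ lies above it and has slope in $[0,1]$, so it generates a Bernoulli distribution. Differentiating gives $\alpha_s$. In particular, $G_s$ maps $[0,1]$ to itself and satisfies \eqref{eq:concave}.

(b) The map $\mathcal G_B$ is monotone and continuous on $[0,1]^S$. Its iterates from $0$ increase to a fixed point $z^B$ and stay below any $z\ge\mathcal G_Bz$. Now take $B=\cS$. For $\beta>0$, by \eqref{eq:rel}, the substitution $W(s)=V(s)-D_s(z(s))$ turns these iterates into those of the contraction \eqref{eq:Lpos}. For $\beta<0$, put $\Lambda(s)=D_s(z(s))$. Then $D_s(G_s(\zeta))=\gamma\tau(s)\zeta$ and $\tau(s)\tp_s[z]=p_s^\beta[\Lambda]$, so they become the iterates of the contraction \eqref{eq:Lneg}.

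(c) Let $z=\min\{1,\sum_iz^{B_i}\}$. Each state lies in exactly one $B_i$, so at each state
\[
k+(1-k)\tp_s[z]\le\sum_i\big(k_{B_i}+(1-k_{B_i})\tp_s[z^{B_i}]\big).
\]
By \eqref{eq:concave} and $G_s\le1$, we get $\mathcal G_\cS z\le z$, and (b) gives $z_n\le z$.

Next, $h\in\cH(p,L\eta)$ implies $h/L\in\cH(p,\eta)$. Hence the hazard $k'$ of $n/L$ satisfies $k\le k'\le Lk$. For $z=\min\{1,Lz_n\}$ this gives $k'+(1-k')\tp_s[z]\le L(k+(1-k)\tp_s[z_n])$, and we conclude in the same way.

(d) By \eqref{eq:k}, $\tp_s[g]\le k(s)$ for every $g\in\cH(p_s,1/n(s))$. Along with $h$, this set contains $h^2$ and $(p_s[h]-h)/2$. The three choices of $g$ give the three bounds, the last because $p_s[h]\ge0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:comp}}
\begin{proof}
Write $K=10L$.

(a) Let $F_s(y)=\mathbb E[y^J]$. For $y,y'\in[0,1]$, both $y^J$ and $y'^J$ are nonincreasing in $J$. Chebyshev's association inequality gives $F_s(yy')\ge F_s(y)F_s(y')$. For $c\ge1$, \eqref{eq:concave} gives $G_s(\min\{1,c\zeta\})\le cG_s(\zeta)$, and hence
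\[
F_s\big((1-c\zeta)_+\big)\ge\big(1-cG_s(\zeta)\big)_+.
\]
Multiplying the cases $c=K$ and $c=K/2$ proves (a).

(b) Let $y=(1-Kz)_+$, $\bar y=p[y]$ and $\sigma^2=\Var_p(y)$. Then $w=\psi(y)$ for $\psi(t)=(t+t^2)/2$, whose derivative lies in $[\frac12,\frac32]$ on $[0,1]$. Since $Kz\ge1-y$ and $1-h\ge0$,
\[
K\zeta\ge K\kappa+(1-\kappa)(1-\bar y)+\Cov_p(h,y)\ge(K-1)\kappa+1-\bar y-\sigma\sqrt\kappa.
\]
Using $\sigma\sqrt\kappa\le\sigma^2/8+2\kappa$, we obtain $0<1-K\zeta\le\bar y+\sigma^2/8-(K-3)\kappa$. By the mean value theorem,
\[
\Psi(\zeta)=\psi(1-K\zeta)\le\psi(\bar y)+\tfrac3{16}\sigma^2-\tfrac12(K-3)\kappa.
\]
On the other hand, $p[w]=\psi(\bar y)+\sigma^2/2$, and
$\sqrt{L\kappa\Var_p(w)}\le\frac32\sigma\sqrt{L\kappa}\le\sigma^2/4+\frac94L\kappa$. Thus
\[
p[w]-L\kappa-\sqrt{L\kappa\Var_p(w)}\ge\psi(\bar y)+\tfrac14\sigma^2-\tfrac{13}4L\kappa.
\]
The claim follows because $(K-3)/2\ge7L/2$.
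\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}
\begin{proof}
Write $j=N(s,a)$, $\cQ=\cQ_{s,a}$ and $\widehat P=\widehat P_{s,a}$. If $j=0$, the minimum is $0$ and we take $h\equiv1$. Let $j\ge1$ and $\eta=144\ell/j$. Let $m$ and $\sigma$ be the mean and standard deviation of $Y$ under $p$. We first show that, with probability at least $1-3e^{-\ell}$,
\begin{equation}\label{eq:two}
m-\max\{\sigma\sqrt\eta,\,m\eta\}\le\min_{q\in\cQ}q[Y]\le m.
\end{equation}
This contains (a). It is trivial if $m=0$, so assume $m>0$.

\textbf{Step 1: three deviation bounds.} Let $\xi=Y/m-1\ge-1$ and
\[
\Phi(\lambda)=j\,\widehat P[\log(1+\lambda\xi)],\qquad g(\lambda)=p\Big[\frac{\lambda^2\xi^2}{1+\lambda\xi}\Big].
\]
For $0\le\lambda\le1/2$ we have $p[1+\lambda\xi]=1$, $p[(1+\lambda\xi)^{-1}]=1+g(\lambda)$, and
\[
p\big[\sqrt{1+\lambda\xi}\big]=1-\tfrac12p\big[(\sqrt{1+\lambda\xi}-1)^2\big]\le1-g(\lambda)/12.
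\]
The last step uses $(1+\sqrt t)^2\le6t$ for $t\ge1/2$. Let $\lambda_0$ be the largest $\lambda\in(0,\frac12]$ with $g(\lambda)\le12\ell/j$. If $\lambda_0<1/2$, then $g(\lambda_0)=12\ell/j$. By Markov's inequality for $e^{\Phi}$, $e^{-\Phi}$ and $e^{\Phi/2}$, each of the statements
\[
\Phi(\lambda_0/2)\le\ell,\qquad\Phi(\lambda_0)\ge-13\ell,\qquad\Phi(\lambda_0)\le0\ \text{ if }\lambda_0<\tfrac12
\]
fails with probability at most $e^{-\ell}$. Assume that all three hold. The function $\Phi$ is concave on $[0,1]$ with $\Phi(0)=0$. Extending its chord over $[\lambda_0/2,\lambda_0]$ gives $\Phi\le15\ell$ on $[0,\lambda_0/2]$. Since $\Phi(\lambda)/\lambda$ is nonincreasing, $\Phi\le4\ell$ on $[\lambda_0/2,2\lambda_0]$ and $\Phi\le0$ on $(2\lambda_0,1]$.

\textbf{Step 2: proof of \eqref{eq:two}.} Let $\lambda_*$ maximize $\Phi$ on $[0,1]$, and let $q=\widehat P/(1+\lambda_*\xi)$ on the support of $\widehat P$, with $q=0$ elsewhere. Since $q[\xi]=\Phi'(\lambda_*)/j$, optimality gives
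\[
q[1]=1-\lambda_*q[\xi]\le1,\qquad q[Y]/m=1+(1-\lambda_*)q[\xi]\le1.
\]
The divergence in the definition of $\cQ$ equals $\Phi(\lambda_*)/j\le15\ell/j$. So $q\in\cQ$, which proves the upper bound.

For any $q\in\cQ$, the inequality $t-1\ge\log t$ and Jensen's inequality give
\[
\lambda_0\big(q[Y]/m-1\big)\ge\log q[1+\lambda_0\xi]\ge\big(\Phi(\lambda_0)-15\ell\big)/j\ge-28\ell/j.
\]
If $\lambda_0=1/2$, then $q[Y]\ge m-m\eta$. Otherwise $12\ell/j=g(\lambda_0)\le2\lambda_0^2\sigma^2/m^2$, and so $q[Y]\ge m-28\sigma\sqrt{\ell/(6j)}\ge m-\sigma\sqrt\eta$.

\textbf{Step 3: truncation.} If $3\eta\ge1$, then (b) holds with $h\equiv1$. Otherwise choose $t\ge0$ with $p(Y>t)\le\eta\le p(Y\ge t)$. Write $Y'=\min\{Y,t\}=(1-h_1)Y$, where $h_1\in[0,1]^S$ vanishes outside $\{Y>t\}$. We apply \eqref{eq:two} to $Y'$, whose mean and standard deviation we now call $m$ and $\sigma$.

Put $h_2\equiv\eta$ if $\sigma\le m\sqrt\eta$, and $h_2=\sqrt\eta\,(Y'-m)/\sigma$ otherwise. In the second case $h_2\ge-1$ because $Y'\ge0$, and $h_2\le1$ because $\sigma^2\ge\eta(t-m)^2$. In both cases $h_2\in\cH(p,\eta)$ and $p[h_2Y']=\max\{\sigma\sqrt\eta,m\eta\}$.

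Define $h$ by $1-h=(1-h_1)(1-h_2)$. Then $h_2\le h\le1$, and $h=h_2$ outside a set of $p$-mass at most $\eta$. Hence $h\in\cH(p,3\eta)$. Finally,
\[
\min_{q\in\cQ}q[Y]\ge\min_{q\in\cQ}q[Y']\ge p[(1-h_2)Y']=p[(1-h)Y].\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:pess}}
\begin{proof}
Condition on the sampled state-action pairs. Let $\cT^{s,a}$ agree with $\widehat\cT$ at states other than $s$, and let $(\cT^{s,a}v)(s)=R(s,a)+\gamma\rho_{P_{s,a}}(v)$. Its fixed point $V^{s,a}$ is independent of the next states sampled at $(s,a)$. With probability at least $1-3SAe^{-\ell}$, Lemma~\ref{lem:conc}(a) holds with $Y=u(V^{s,a})$ for all $(s,a)$. We work on this event.

Fix $s$ and let $a=\hpi(s)$. Let $\widehat\cT^{\hpi}$ be $\widehat\cT$ with the maximum replaced by the action of $\hpi$; its fixed point is also $\widehat V$. We have $\widehat\cT^{\hpi}V^{s,a}\le\cT^{s,a}V^{s,a}=V^{s,a}$, and therefore $\widehat V\le V^{s,a}$.

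Suppose that $(\cT^{s,a}\widehat V)(s)<\widehat V(s)$. Then $\cT^{s,a}\widehat V\le\widehat V$, so $V^{s,a}(s)\le(\cT^{s,a}\widehat V)(s)<\widehat V(s)$, a contradiction. Thus $\widehat V(s)\le R(s,\hpi(s))+\gamma\rho_{P_{s,\hpi(s)}}(\widehat V)$ for every $s$. The comparison principle gives $\widehat V\le V^{\hpi}$.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem \ref{thm:LB}}
\begin{proof}
\textbf{Step 1: construction of the hard MDPs.} For $s\in\cS_+$, let $h_s$ attain the maximum in \eqref{eq:k}. Put $h_s=0$ at the other states, which include $\bot$. Define the decoy row
\[
q_s=\Big(1-\frac{h_s}{50}\Big)p_s+\frac{p_s[h_s]}{50}\,\mathbf 1_{\{\bot\}}.
\]
For $\theta\in\{0,1\}^\cS$, let $M_\theta$ have rewards $R(s,a)=r(s)$. Action $\theta_s$ has row $p_s$, and every other action at $s$ has row $q_s$. Since $q_s[X]=(1-k(s)/50)\,p_s[X]\le p_s[X]$, the vector $V$ solves the optimality equation and $s\mapsto\theta_s$ is optimal.

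Let $\db(s,0)=\db(s,1)=n(s)/N$ for $s\ne\bot$, and split the remaining mass equally between $(\bot,0)$ and $(\bot,1)$. Since $\sum_sn(s)\le N/2$, every $(M_\theta,\db)$ belongs to $\Cl_N(\ch,n)$. We draw $\theta$ uniformly at random.

\textbf{Step 2: the learner errs on a random quarter of the states.} Draw $N'\sim\mathrm{Poisson}(6N)$ samples. Run the learner on the first $N$ of them, or return a fixed policy if $N'<N$. By Chernoff's bound, $\mathbb P(N'<N)\le(6e^{-5})^N<1/20$.

Given $\theta$, the counts of the triples $(s,a,x)$ are independent Poisson variables. The order of the samples carries no further information on $\theta$. The law of the counts at $s$ depends only on $\theta_s$, and at $\bot$ it does not depend on $\theta$ at all. Using $|1-\sqrt{1-t}|\le|t|$,
\[
\sum_x\Big(\sqrt{p_s(x)}-\sqrt{q_s(x)}\Big)^2\le\frac{p_s[h_s^2]}{2500}+\frac{p_s[h_s]}{50}\le\frac{0.0204}{n(s)}.
\]
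Poisson laws with means $\lambda,\lambda'$ have Hellinger affinity $\exp(-(\sqrt\lambda-\sqrt{\lambda'})^2/2)$. The two laws of the counts at $s$ therefore have affinity at least $e^{-6\cdot0.0204}>\sqrt3/2$, and total variation distance at most $1/2$. Hence each is an equal mixture of two laws, one of which is common to both.

We may thus generate the data as follows. Choose a uniformly random set $I\subseteq\cS$, independently of $\theta$. Draw the counts at $s$ from the common law if $s\in I$, and from the other component otherwise. Given $I$, the data and $\hpi$, the bits $(\theta_s)_{s\in I}$ remain independent and uniform.

Let $\widehat\theta_s$ maximize $\hpi(a|s)$ over $a\in\{0,1\}$, and let $B=\{s\in I:\widehat\theta_s\ne\theta_s\}$. Then $B$ contains each state independently with probability $1/4$. Moreover, $t_s:=1-\hpi(\theta_s|s)\ge1/2$ for $s\in B$.

\textbf{Step 3: decoys cost as much as killing.} Under $\hpi$, the row at $s$ is $(1-g_s)p_s$ with $g_s=t_sh_s/50$, and the remaining mass goes to $\bot$, which has value $0$. Write $u(V^{\hpi})=X(1-\widehat z)$ with $\widehat z\in[0,1]^S$. Let $\Psi=\Psi_{1000}$ and $w=\Psi(\widehat z)$.

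Fix $s\in\cS_+$ and let $\kappa=\tp_s[g_s]=t_sk(s)/50$. Then $100\kappa\ge k_B(s)$, and $\tp_s[g_s^2]\le\kappa$ by Lemma~\ref{lem:rel}(d). Put $\zeta=\kappa+\tp_s[(1-g_s)\widehat z]$. By \eqref{eq:rel}, $1-\widehat z(s)=F_s^\circ(1-\zeta)\le F_s(1-\zeta)$, so $\widehat z(s)\ge G_s(\zeta)$. Lemma~\ref{lem:comp}(b) with $L=100$ gives
\[
\Psi(\zeta)\le\big(\tp_s[w]-k_B(s)\big)_+\le(1-k_B(s))\,\tp_s[w].
\]
Together with Lemma~\ref{lem:comp}(a), this yields
\[
w(s)\le\Psi(G_s(\zeta))\le F_s(\Psi(\zeta))\le F_s\big((1-k_B(s))\,\tp_s[w]\big).
\]
Thus $1-w\ge\mathcal G_B(1-w)$ on $\cS_+$. The same holds outside $\cS_+$, where $G_s\equiv0$. By Lemma~\ref{lem:rel}(b), $z^B\le1-w\le1500\,\widehat z$. Hence, for all $s$,
\begin{equation}\label{eq:LBz}
V(s)-V^{\hpi}(s)\ge D_s(\widehat z(s))\ge D_s\big(z^B(s)/1500\big)\ge D_s(z^B(s))/1500.
\end{equation}

\textbf{Step 4: a random quarter carries a quarter of the loss.} We use a standard argument for subadditive functions; see, e.g., \cite{Feige}. Let $f(B)=\sum_s\nu(s)D_s(z^B(s))$. Partition $\cS$ into $B_1,\dots,B_4$ by assigning the states independently and uniformly. By Lemma~\ref{lem:rel}(c) and \eqref{eq:concave}, $\Lambda_n(\nu)\le\sum_if(B_i)$. Each $B_i$ has the law of $B$, so
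\[
\mathbb P\big(f(B)\ge\Lambda_n(\nu)/4\big)\ge1/4.
\]
On this event, \eqref{eq:LBz} shows that the error is at least $\Lambda_n(\nu)/6000$. Removing the event $N'<N$ leaves probability at least $1/5$. Given $N'\ge N$, the first $N$ samples form an ordinary dataset. The bound therefore holds on average over $\theta$, and hence for some $\theta$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}
\begin{proof}
Let $L=864\ell$. For (i), combine Theorem~\ref{thm:LB} with Theorem~\ref{thm:UB} applied to $n/L$. Lemma~\ref{lem:rel}(c) and \eqref{eq:concave} give $\Lambda_{n/L}\le L\Lambda_n$. For (iii), apply Theorem~\ref{thm:UB} to $n$ with the larger dataset and use the lower bound in (i).

For (ii), \eqref{eq:UBz} and Lemma~\ref{lem:rel}(c) give $\Risk_N\le D_s(15Lz_n(s))$. Repeating Step 4 above with $f(B)=z^B(s)$, and using the middle bound in \eqref{eq:LBz}, gives $\Risk_N\ge D_s(z_n(s)/6000)$. It remains to note that $D_s(cz)\le D_s(z)+\beta^{-1}\log c$ for $c\ge1$.
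\end{proof}

\subsection{Proof of Theorem \ref{thm:seek}}
\begin{proof}
Write $b=|\beta|$ and $n_0=e^{bH/16}$. We take $N$ large in terms of $\beta$ and $\gamma$; the notation $o(1)$ refers to $N\to\infty$.

\textbf{Step 1: construction.} The states are $s_0,s_1,\dots,s_4$ and three absorbing states $s_G,s_M,\bot$. The reward is $1$ at $s_G$, $1/4$ at $s_M$, and $0$ elsewhere. The process starts at $s_0$, where both actions lead to a uniformly random state among $s_1,\dots,s_4$. At $s_i$, $1\le i\le4$, action $1$ leads to $s_M$. In $M_1$, action $0$ leads to $s_G$ with probability $e^{-bH/4}$ and otherwise to $\bot$. In $M_2$, it always leads to $\bot$.

Let $U_a$ be the expectation of $e^{bV^\star}$ after action $a$ at $s_i$. Then $U_1=e^{bH/4}$, whereas $U_0\ge e^{3bH/4}$ in $M_1$ and $U_0=1$ in $M_2$. So action $0$ is optimal in $M_1$ and action $1$ is optimal in $M_2$. Let $\ch_1,\ch_2$ be the optimal chains.

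Set $n=n_0$ on $s_1,\dots,s_4$ and $n=N/16$ on the other four states. Let $\db(s_i,a)=n_0/N$ for $1\le i\le4$, and spread the remaining mass equally over the other eight pairs. For $N\ge16n_0$, we have $\sum_sn(s)\le N/2$ and $(M_j,\db)\in\Cl_N(\ch_j,n)$. Both guarantees are positive by Theorem~\ref{thm:LB} and \eqref{eq:kbounds}.

\textbf{Step 2: $\Risk_N(\ch_1,n)\le2/b$.} Consider the following learner. At each of $s_1,\dots,s_4$, it fixes an action by an independent fair coin. At each other state $s$, it picks an action with reward $r(s)$, at least $N/32$ samples, and an empirical row within $N^{-1/4}$ of $p_s$ in max-norm. By Hoeffding's inequality, with probability $1-o(1)$ uniformly over $\Cl_N(\ch_1,n)$, such actions exist and their true rows are within $2N^{-1/4}$ of $p_s$. With probability $15/16$, some coin selects $\pi^\star(s_i)$.

Suppose that both events occur. All values are nonnegative, and $\rho_q(v)\ge v(x)+b^{-1}\log q(x)$ for every state $x$. We obtain in turn $V^{\hpi}(s_G)\ge H-o(1)$, $V^{\hpi}(s_i)\ge V(s_i)-o(1)$, and
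\[
V^{\hpi}(s_0)\ge\gamma V(s_i)-\gamma b^{-1}\log4-o(1).
\]
Since $V(s_0)=\gamma V(s_i)$ and $\log4<2$, the claim follows for large $N$.

\textbf{Step 3: $\Risk_N(\ch_2,n)\le c_1H/n_0$ for a numerical constant $c_1$.} In $\ch_2$, the hazard is $1/n_0$ at $s_1,\dots,s_4$ and $o(1)$ elsewhere, by \eqref{eq:kbounds}. Since $\tau\le1/b$, equation \eqref{eq:Lneg} gives $\Lambda_n(s_0)\le1/(bn_0)+o(1)$. Now apply Corollary~\ref{cor:main}(i).

\textbf{Step 4: no learner approaches both guarantees.} With at most $n_0N$ samples, the datasets from $M_1$ and $M_2$ can be coupled to agree unless a triple $(s_i,0,s_G)$ occurs. This has probability at most $4n_0^2e^{-bH/4}=4e^{-bH/8}\le1/2$. Let $t=\frac14\sum_{i=1}^4\hpi(0|s_i)$. Then
\[
\mathbb P_{M_1}\big(t\le n_0^{-1/2}\big)\ge\tfrac14\qquad\text{or}\qquad\mathbb P_{M_2}\big(t>n_0^{-1/2}\big)\ge\tfrac14.
\]
In either MDP, concavity of $y\mapsto y^\gamma$ gives
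\[
V^{\hpi}(s_0)\le\frac{\gamma^2}b\log\big(tU_0+(1-t)U_1\big),\qquad V^\star(s_0)=\frac{\gamma^2}b\log\max\{U_0,U_1\}.
\]
Take $c_0$ large. In $M_1$, if $t\le n_0^{-1/2}=e^{-bH/32}$, the error is at least
\[
-\frac{\gamma^2}b\log\big(t+e^{-bH/2}\big)\ge\frac H{256}\ge\frac{bH}{512}\,\Risk_N(\ch_1,n).
\]
In $M_2$, if $t>n_0^{-1/2}$, the error is at least
\[
\frac{\gamma^2t}b\Big(1-\frac1{U_1}\Big)\ge\frac1{8b\sqrt{n_0}}\ge bH\,\frac{c_1H}{n_0}\ge bH\,\Risk_N(\ch_2,n),
\]
because $\sqrt{n_0}=e^{bH/32}\ge8c_1(bH)^2$.
\end{proof}

\section{Proof of Proposition \ref{prop:asym}}
\begin{proof}
Let $\sigma_s^2=\Var_{p_s}(X)$. If $\sigma_s>0$, then $h=(X-p_s[X])/(\sigma_s\sqrt{n(s)})$ is feasible in \eqref{eq:k} for large $N$. Together with \eqref{eq:kbounds}, this gives, at every state,
\[
\sqrt N\,k(s)\tau(s)\to\frac{\sigma_s}{p_s[e^{-\beta V}]\sqrt{\mu(s)}}=\frac{\chi_s}{|\beta|\sqrt{\mu(s)}}.
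\]
If $\chi\equiv0$, then $p^\beta=p$, and $k=1/n$ on $\cS_+$ for large $N$. By contraction, $\|\Lambda_n\|_\infty=O(\|k\|_\infty)$. Both \eqref{eq:Ltilt} and \eqref{eq:Lneg} therefore read
\[
\Lambda_n(s)=\gamma k(s)\tau(s)+\gamma p_s^\beta[\Lambda_n]+O(\|k\|_\infty^2).
\]
Solving this linear equation gives the two limits.

For the inequality, let $y=\beta(H-V)$ if $\beta>0$ and $y=|\beta|V$ if $\beta<0$. Let $\bar y_s=\log p_s[e^y]\ge0$ and $\varphi(t)=e^t+e^{-t}$. We have $p_s^\beta[e^y]=e^{\bar y_s}(1+\chi_s^2)$ and $p^\beta_s[e^{-y}]=e^{-\bar y_s}$, so $p_s^\beta[\varphi(y)]\ge\varphi(\bar y_s)+\chi_s^2$. The Bellman equation gives $0\le y(s)\le(1-\gamma)|\beta|H+\gamma\bar y_s$. Since $\varphi$ is convex and increasing on $[0,\infty)$,
\[
\varphi(y(s))\le(1-\gamma)\varphi(\beta H)+\gamma p_s^\beta[\varphi(y)]-\gamma\chi_s^2.
\]
Iterating and using $\varphi\ge2$ yields $\gamma H\sum_sd^\beta(s)\chi_s^2\le\varphi(\beta H)-2$. The Cauchy--Schwarz inequality completes the proof.
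\end{proof}

\end{document}
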